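# Finite Termination and Its Limits for Damped Conjugate Gradient Methods on a Class of Multiobjective Interval Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient methods of Mondal, Ghosh, Liu and Li for multiobjective interval optimization satisfy $\liminf\|v(x^k)\|=0$, where $v$ is the steepest descent direction. In this article, we ask when this can be improved to finite termination at a point with $v=0$. We consider a class of strongly convex problems in $n\ge2$ variables, with condition number $\kappa>1$, whose objectives share their curvature and whose $gH$-gradients have positive, separable widths. On this class, damped methods with nonnegative parameters and sufficient descent terminate if the strong Wolfe steps overshoot the point of zero slope by a large enough ratio. We prove that the worst-case threshold $\theta^*$ for this ratio equals $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$ for $n=2$, and that in every dimension
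$$1\le(1-\theta^*)\min\{\kappa,\sqrt{(n-1)\kappa}\}\le80 .$$
In the plane, the order of the threshold is sharp for every choice of parameters with fixed damping constants, on an open set of starting points. Damping cannot be dropped: for every overshoot ratio, the unscaled Fletcher–Reeves and Dai–Yuan methods fail to terminate on a separable problem on which the damped methods terminate.

**Keywords:** Multiobjective optimization, Interval optimization, Conjugate gradient method, Finite termination, Lower bounds

## 1 Introduction

In a multiobjective interval optimization problem (MIOP), each partial derivative of each objective is an interval. A gradient-based method stops when zero lies in the convex hull of the resulting boxes. If the boxes have positive width, the set of such points typically has interior, even for one objective. A method may therefore reach this set exactly, in finitely many steps. This article studies what that requires of the line search and of the conjugate gradient parameter.

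### 1.1 Literature Survey

Lucambio Pérez and Prudente [7] built conjugate gradient methods for vector optimization on the steepest descent direction of Fliege and Svaiter [5]. Mondal and Ghosh [9] introduced the corresponding direction $v(x)$ for MIOPs. Mondal, Ghosh, Liu and Li [10] then proved $\liminf\|v(x^k)\|=0$ for fractions of the Fletcher–Reeves (FR), conjugate descent (CD) and Dai–Yuan (DY) parameters, and for a modified DY (mDY) parameter. Further parameters are treated in [11]. For real-valued objectives, Lucambio Pérez and Prudente [8] recently obtained the same conclusion for the unscaled FR and DY methods under suitable Wolfe conditions. We know of no finite termination theorem for these methods on MIOPs.

Termination by overshooting is an idea from the relaxation method for linear inequalities [3, 12]. For full-dimensional systems, Goffin [6] proved termination for relaxation parameters above $2/(1+2\nu\sqrt{1-\nu^2})$, where $\nu\le1/\sqrt2$ measures the aperture of the solution set. Our dimension-dependent upper bound has this form, and our planar example is Young's optimal overrelaxation [13]. Those results concern projections onto one half-space at a time, whereas conjugate gradient directions carry memory of all earlier iterates.

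The width of a $gH$-gradient also acts like dry friction. Finite convergence of inertial methods with dry friction is proved in [1, 2] under an interior condition at the limit, and Cabot [4] studies the alternative between finite and exponential convergence for oscillators. An interior condition is of no use here, because the limit of an infinite run lies on the boundary of the critical set.

### 1.2 Motivation and Work Done

The strong Wolfe conditions allow the slope at the end of a step to be positive, but the analysis in [10] makes no use of this freedom. We call the final slope divided by the magnitude of the initial slope the *ratio* of the step. We work with the problems of Assumption 2.1. They include any number of objectives that consist of one smooth strongly convex function plus linear terms with nondegenerate interval coefficients. Our contributions are as follows.

1. We prove that a damped run is finite if its ratios eventually stay above a constant larger than
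$$\bar\theta(n,\kappa):=\min\left\{\frac{\kappa-1}{\kappa+1},\ \left(\frac{\sqrt{(n-1)\kappa}-1}{\sqrt{(n-1)\kappa}+1}\right)^2\right\}.$$
This covers the CD, DY and mDY methods of [10], and its FR method with nonnegative parameters and sufficient descent (Theorem 4.1, Lemma 4.1).
2. We construct infinite runs showing that $\bar\theta$ is the exact threshold for $n=2$, and that $1-\bar\theta$ is correct up to an absolute factor for all $n$ and $\kappa$ (Theorem 5.1).
3. In the plane, we show that no choice of parameters with fixed damping constants improves the order $1-\theta\asymp\kappa^{-1/2}$ (Theorem 5.2).
4. We show that the unscaled FR and DY methods can fail to terminate for every ratio (Theorem 5.3). Thus damping, which [8] shows to be unnecessary for asymptotic convergence in vector optimization, matters for termination.
5. We show that termination can fail for strongly convex objectives outside our class (Examples 5.1 and 5.2).

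### 1.3 Delineation

Section 2 fixes the notation and the problem class. Section 3 states the method. Section 4 proves termination, and Section 5 contains the lower bounds and examples. Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Interval Analysis

The symbols $\oplus$ and $\odot$ denote interval addition and scalar multiplication, and $[a_1,a_2]\preceq[b_1,b_2]$ means $a_1\le b_1$ and $a_2\le b_2$. The $gH$-difference $[a_1,a_2]\ominus_{gH}[b_1,b_2]$ is the interval with endpoints $a_1-b_1$ and $a_2-b_2$. The $gH$-partial derivatives $\partial_j^{gH}$ are the limits of the corresponding difference quotients. If $G=[\underline G,\overline G]$ has differentiable endpoint functions, then $\partial_j^{gH}G$ is the interval with endpoints $\partial_j\underline G$ and $\partial_j\overline G$.

We write $\|\cdot\|$ for the Euclidean norm, $\langle x,y\rangle_A:=x^\top Ay$ and $\|x\|_A^2:=x^\top Ax$. The componentwise positive part of $x$ is $x_+$, and $\mathbf 1$ is the vector of ones.

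### 2.2 Multiobjective Interval Optimization Problem

Let $n\ge2$. We minimize $(G_1,\dots,G_m)$ over $\mathbb R^n$, where each $G_i=[\underline G_i,\overline G_i]$ has continuous endpoint functions. Put
$$K(x):=\operatorname{conv}\bigcup_{i=1}^m\prod_{j=1}^n\partial_j^{gH}G_i(x),\qquad h_x(d):=\max_{g\in K(x)}g^\top d .$$
The slope $h_x$ is the function denoted by $\psi\circ\phi_x$ in [10]. The direction $v(x)$ minimizes $h_x(v)+\frac12\|v\|^2$. By duality, $-v(x)$ is the point of least norm in $K(x)$. Hence
$$h_x(v(x))=-\|v(x)\|^2,\qquad h_x(d)\ge-\|v(x)\|\,\|d\|.\tag{1}$$
We call $x$ *critical* if $v(x)=0$. This is the Pareto criticality test of [10] with zero tolerance.

**Assumption 2.1.** The level set $L_0:=\{x:G_i(x)\preceq G_i(x^0)\text{ for all }i\}$ is compact. It lies in an open convex set $U$ on which the following hold.

- **(A1)** There are a $C^2$ function $f$, positive $C^1$ functions $r_j$ of one variable, and constant, possibly degenerate, intervals $B_{ij}$ such that
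$$\partial_j^{gH}G_i(x)=\partial_jf(x)\oplus[-r_j(x_j),r_j(x_j)]\oplus B_{ij}.$$
- **(A2)** For every $\varepsilon\in[-1,1]^n$, the eigenvalues of $H_\varepsilon(x):=\nabla^2f(x)+\operatorname{diag}(\varepsilon_jr_j'(x_j))$ lie in $[\mu,L]$, where $\mu>0$. We put $\kappa:=L/\mu$.
- **(A3)** Every endpoint function $\Upsilon$ satisfies $\Upsilon(x+s)-\Upsilon(x)\le\int_0^1h_{x+\tau s}(s)\,d\tau$.

Condition (A3) is automatic for $C^1$ endpoint functions, whose gradients lie in $K(x)$.

**Remark 2.1.** Suppose that the Hessian of $f$ has eigenvalues in $[\mu,L]$ on $\mathbb R^n$, and let
$$G_i(x)=f(x)\oplus\bigoplus_{j=1}^n[\underline b_{ij},\overline b_{ij}]\odot x_j,\qquad\underline b_{ij}<\overline b_{ij}.$$
Then $\partial_j^{gH}G_i=\partial_jf\oplus[\underline b_{ij},\overline b_{ij}]$, so (A1) and (A2) hold on $\mathbb R^n$ with small constants $r_j$. Condition (A3) holds because a step $s$ increases either endpoint of the $j$-th term by at most $\max\{\underline b_{ij}s_j,\overline b_{ij}s_j\}$. Hence Assumption 2.1 holds for every $x^0$.

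Let $P:=\operatorname{conv}\bigcup_i\prod_jB_{ij}$, and let $h_P$ be the support function of this polytope. Under (A1),
$$K(x)=\nabla f(x)+\prod_j[-r_j(x_j),r_j(x_j)]+P,\qquad h_x(d)=\nabla f(x)^\top d+\sum_jr_j(x_j)|d_j|+h_P(d).\tag{2}$$
In particular, $\|v(x)\|=\operatorname{dist}(0,K(x))$ is continuous on $U$.

## 3 Conjugate Gradient Method with Overshooting Steps

Write $v^k:=v(x^k)$. The iteration of [10] is
$$d^0=v^0,\qquad d^k=v^k+\beta_kd^{k-1},\qquad x^{k+1}=x^k+t_kd^k .$$
Put
$$D_k:=-h_{x^k}(d^k),\qquad\theta_k:=h_{x^{k+1}}(d^k)/D_k .$$
Thus $\theta_k$ is the ratio of the $k$-th step. For $0<\rho<\sigma<1$, the strong Wolfe conditions are
$$G_i(x^{k+1})\preceq G_i(x^k)\oplus[-\rho t_kD_k,-\rho t_kD_k]\ \text{ for all }i,\qquad|\theta_k|\le\sigma.\tag{3}$$
The second inequality is printed in reverse in [10, Definition 3.1]. We use the direction that appears in [7] and in the proofs of [10].

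**Definition 3.1.** A *run* is such a sequence with $\beta_k\ge0$, $D_k>0$, $t_k>0$ and (3), which stops only at a critical point. For $\Gamma\ge1$ and $0\le\gamma<1$, the run is *$(\Gamma,\gamma)$-damped* if
$$\beta_{j+1}\cdots\beta_k\,\|v^j\|^2\le\Gamma\gamma^{k-j}D_k\qquad(0\le j\le k).\tag{4}$$
It is *damped* if this holds for some $\Gamma$ and $\gamma$.

For $j=k$, condition (4) is the sufficient descent condition $D_k\ge\|v^k\|^2/\Gamma$. For $j<k$, it says that old directions fade geometrically.

**Algorithm 1.**

- **Step 1** (Initialization). Choose $x^0$, $0<\theta\le\sigma<1$ and $0<\rho<\min\{\sigma,(1-\theta)/2\}$. Set $k=0$.
- **Step 2** (Stopping test). Compute $v^k$, and stop if $v^k=0$.
- **Step 3** (Direction). Form $d^k$, using a parameter $\beta_k\ge0$ that gives $D_k>0$.
- **Step 4** (Step length). If some $t_k$ satisfies (3) and $\theta_k\ge\theta$, take such a step. Otherwise take any step satisfying (3).
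- **Step 5** (Update). Set $x^{k+1}=x^k+t_kd^k$, increase $k$, and return to Step 2.

**Lemma 3.1.** *Let Assumption 2.1 hold. Let $x\in L_0$, $D:=-h_x(d)>0$, $t>0$, $x+td\in U$ and $h_{x+td}(d)=\vartheta D$ with $|\vartheta|<1$. Then*
$$\mu t\|d\|^2\le(1+\vartheta)D\le Lt\|d\|^2,\qquad\|td\|\le2\|v(x)\|/\mu.\tag{5}$$
*Moreover, as $\|v(x)\|\to0$, uniformly in $x$, $d$ and $\vartheta$,*
$$\int_0^th_{x+\tau d}(d)\,d\tau=-\Big(\frac{1-\vartheta}2+o(1)\Big)tD.\tag{6}$$

*Proof.* By (2), the derivative of $\tau\mapsto h_{x+\tau d}(d)$ is $d^\top H_{\operatorname{sgn}d}(x+\tau d)\,d$. Together with (A2) and (1), this gives (5). The matrices $H_\varepsilon$ are uniformly continuous near $L_0$, so the trapezoidal rule for the integral has error $o(\|td\|^2)$. By (5), this error is $o(tD)$. ∎

**Proposition 3.1.** *Under Assumption 2.1, Step 4 is well defined. There is $\epsilon>0$ such that it returns a step with $\theta_k\ge\theta$ whenever $\|v^k\|\le\epsilon$.*

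*Proof.* As long as the slope along the ray is at most $-\sigma D_k$, condition (A3) gives the first part of (3). The ray therefore stays in the compact set $L_0$ until the slope equals $-\sigma D_k$. This gives a step satisfying (3).

If $\|v^k\|$ is small, the ray lies in $U$ up to distance $2\|v^k\|/\mu$. At that distance the slope is at least $-D_k+2\|v^k\|\|d^k\|\ge D_k$. Hence some shorter step has ratio exactly $\theta$. Since $\rho<(1-\theta)/2$, (A3) and (6) show that this step satisfies (3) when $\|v^k\|$ is small enough. ∎

## 4 Termination Analysis

We first show that an infinite run converges. The second half of the proof is the usual capture argument, applied to a function whose gradient is a selection of $K$.

**Proposition 4.1.** *Under Assumption 2.1, every infinite damped run converges to a critical point $x^*$. Moreover, there is $F\in C^2(U)$ with*
$$F(x^*)=0,\qquad\nabla F(x^*)=0,\qquad\nabla F(x)\in K(x),\qquad\nabla^2F=H_{\varepsilon^*}$$
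*for some $\varepsilon^*\in[-1,1]^n$.*

*Proof.* Suppose that $\|v^k\|\ge\epsilon>0$ for all $k$. Since $d^k=\sum_{j\le k}\beta_{j+1}\cdots\beta_kv^j$, condition (4) gives
$$\|d^k\|/D_k\le M:=\frac{\Gamma}{(1-\gamma)\epsilon}.$$
By (5), $t_kD_k\ge(1-\sigma)/(LM^2)$. Then (3) forces $\overline G_1(x^k)\to-\infty$, which is impossible on $L_0$. Hence the run has a critical cluster point $x^*$.

By (2), there are $\varepsilon^*\in[-1,1]^n$ and $p^*\in P$ with $\nabla f(x^*)+(\varepsilon_j^*r_j(x_j^*))_j+p^*=0$. Define
$$F(x):=f(x)-f(x^*)+\sum_j\varepsilon_j^*\int_{x_j^*}^{x_j}r_j(\tau)\,d\tau+p^{*\top}(x-x^*).$$
This function has the stated properties, and $\frac\mu2\|x-x^*\|^2\le F(x)\le\frac L2\|x-x^*\|^2$ on $U$.

If $x^k$ is close to $x^*$, then $\|v^k\|$ is small. Since $\nabla F(x)\in K(x)$ and $\theta_k\le\sigma<1$, equation (6) then gives $F(x^{k+1})\le F(x^k)$. So the run never leaves a small sublevel set of $F$ after entering it. As $x^*$ is a cluster point, $x^k\to x^*$. ∎

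**Theorem 4.1.** *Under Assumption 2.1, every infinite damped run satisfies*
$$\liminf_{k\to\infty}\theta_k\le\bar\theta(n,\kappa).$$
*If $f$ is separable, then $\liminf\theta_k\le0$. Consequently, a damped run of Algorithm 1 reaches a critical point in finitely many steps if $\theta>\bar\theta(n,\kappa)$, or if $f$ is separable.*

*Proof.* The last statement follows from the first two and Propositions 3.1 and 4.1.

Suppose that an infinite damped run has $\theta_k\ge\vartheta>0$ for all large $k$, and put $\Theta:=(1+\vartheta)/(1-\vartheta)>1$. It suffices to prove
$$\Theta\le\kappa\qquad\text{and}\qquad\Theta\le\frac{1+(n-1)\kappa}{2\sqrt{(n-1)\kappa}},\tag{7}$$
and to reach a contradiction when $f$ is separable. Take $x^*$, $F$, $\varepsilon^*$ and $p^*$ from the proof of Proposition 4.1.

*Part 1: the vectors $v^k$ eventually lie in one orthant.* Define
$$N_x(d):=h_x(d)-\nabla F(x)^\top d=\sum_jr_j(x_j)\big(|d_j|-\varepsilon_j^*d_j\big)+\big(h_P(d)-p^{*\top}d\big).$$
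Each term is nonnegative and sublinear in $d$. Since $r_j>0$, the zero set $C$ of $N_x$ is a convex cone that does not depend on $x$. Taking $x=x^*$ gives $C=\{d:h_{x^*}(d)=0\}$. If $d\in C$ and $d_j\ne0$, then $\operatorname{sgn}d_j=\varepsilon_j^*$. After reflecting coordinates, we may therefore assume that $C\subset\mathbb R^n_+$.

We claim that $v^k\in C$ for all large $k$. Otherwise, take a subsequence with $v^k\notin C$, and write
$$-v^k=\nabla f(x^k)+(\varepsilon_j^kr_j(x_j^k))_j+p^k,\qquad\varepsilon^k\in[-1,1]^n,\quad p^k\in P .$$
By (1), this point maximizes $g^\top v^k$ over $K(x^k)$. Hence $\varepsilon_j^k=\operatorname{sgn}v_j^k$ whenever $v_j^k\ne0$, and $p^k$ lies in the face of $P$ exposed by $v^k$.

Pass to a further subsequence on which the sign pattern of $v^k$ and this face are constant, and on which $(\varepsilon^k,p^k)\to(\bar\varepsilon,\bar p)$. In the limit,
$$0=\nabla f(x^*)+(\bar\varepsilon_jr_j(x_j^*))_j+\bar p .$$
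For every $k$ in the subsequence, the right-hand side maximizes $g^\top v^k$ over $K(x^*)$. Thus $h_{x^*}(v^k)=0$, a contradiction.

*Part 2: damping transfers the overshoot to $F$.* Fix $k_0$ such that $v^k\in C$ for $k>k_0$. Then
$$d^k\in C+\pi_kd^{k_0},\qquad\pi_k:=\beta_{k_0+1}\cdots\beta_k,$$
and (4) gives $\pi_k=o(D_k)$. Hence $0\le N_x(d^k)\le\pi_kN_x(d^{k_0})=o(D_k)$, uniformly for $x\in L_0$. With $s^k:=t_kd^k$, we obtain
$$\nabla F(x^k)^\top s^k=-(1+o(1))t_kD_k,\qquad\nabla F(x^{k+1})^\top s^k=(\theta_k+o(1))t_kD_k.\tag{8}$$
Since $D_k\le\|v^k\|\|d^k\|$ by (1), we also have
$$\|s^k-s^k_+\|=o(\|s^k\|).\tag{9}$$

Put
$$A:=\nabla^2F(x^*),\qquad e^k:=x^*-x^k\ne0,\qquad l_k:=\|s^k\|_A,\qquad E_k:=2F(x^k).$$
Then $E_k=(1+o(1))\|e^k\|_A^2$. Subtracting the two equations in (8) gives $l_k^2=(1+\theta_k+o(1))t_kD_k$. The trapezoidal rule gives $E_k-E_{k+1}=(1-\theta_k+o(1))t_kD_k$. Therefore
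$$E_k-E_{k+1}\le\big(\Theta^{-1}+o(1)\big)l_k^2,\qquad\nabla F(x^{k+1})^\top s^k\ge\Big(\frac{\Theta-1}{2\Theta}-o(1)\Big)l_k^2.\tag{10}$$

*Part 3: the dimension-free bound.* By (9), $\mathbf 1^\top s^j\ge\frac12\|s^j\|$ for large $j$. Summing gives $\sum_{j\ge k}\|s^j\|\le2\sqrt n\,\|e^k\|$. Using (9) again, we get $\sum_{j\ge k}s^j_+=e^k+o(\|e^k\|)$.

Let $W$ be a positive diagonal matrix. The vectors $s^j_+$ have nonnegative pairwise $W$-inner products, so
$$\sum_{j\ge k}\|s^j\|_W^2\le(1+o(1))\Big\|\sum_{j\ge k}s^j_+\Big\|_W^2=(1+o(1))\|e^k\|_W^2.$$
Summing the first inequality in (10) gives
$$\|e^k\|_A^2\le\big(\Theta^{-1}+o(1)\big)\sum_{j\ge k}\|s^j\|_A^2 .$$
With $W=I$, these two estimates yield $\mu\le L/\Theta$, which is the first bound in (7). If $f$ is separable, then $A$ is diagonal, and $W=A$ gives the contradiction $\Theta\le1$.

*Part 4: the dimension-dependent bound.* Put
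$$\nu:=(1+(n-1)\kappa)^{-1/2},\qquad\bar\nu:=\sqrt{1-\nu^2},\qquad b:=\big(\sqrt{A_{jj}}\big)_j .$$
For $s\ge0$, the triangle inequality gives $\|s\|_A\le b^\top s$. Also,
$$\|A^{-1}b\|_A^2\le\operatorname{tr}A/\lambda_{\min}(A)\le\nu^{-2}.$$
Hence $z:=A^{-1}b/\|A^{-1}b\|_A$ satisfies $\langle z,s\rangle_A\ge\nu\|s\|_A$ for all $s\ge0$.

Let $y_k:=\langle z,e^k\rangle_A$. By (9),
$$y_k-y_{k+1}=\langle z,s^k\rangle_A\ge(\nu-o(1))l_k.\tag{11}$$
So $y_k$ eventually decreases strictly to zero, and $y_k\ge(\nu-o(1))\|e^k\|_A$. We may thus define a finite $a\ge0$ by
$$1+a^2=\limsup_{k\to\infty}\|e^k\|_A^2/y_k^2 .$$

Split $e^{k+1}$ and $s^k$ into their components along $z$ and $A$-orthogonal to $z$. The orthogonal components have $A$-norms at most $(a+o(1))y_{k+1}$ and $(\bar\nu+o(1))l_k$. Since $\nabla F(x^{k+1})=-Ae^{k+1}+o(y_{k+1})$, we get
$$\nabla F(x^{k+1})^\top s^k\le(\bar\nu a-\nu+o(1))\,y_{k+1}l_k .$$
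Comparison with (10) gives
$$0\le\limsup_{k\to\infty}\frac{l_k}{y_{k+1}}\le\ell:=\frac{2\Theta}{\Theta-1}(\bar\nu a-\nu).$$

By (11), $y_k^2-y_{k+1}^2\ge(1-o(1))\,\nu l_k(2y_{k+1}+\nu l_k)$. The function $u\mapsto u/(2+\nu u)$ is increasing for $u\ge0$, so (10) yields
$$\limsup_{k\to\infty}\frac{E_k-E_{k+1}}{y_k^2-y_{k+1}^2}\le\frac{\ell}{\Theta\nu(2+\nu\ell)}=\frac{\bar\nu a-\nu}{\nu\big(\Theta\bar\nu(\bar\nu+\nu a)-1\big)} .$$
Summing numerators and denominators from $k$ to infinity shows that the same quantity bounds $\limsup E_k/y_k^2=1+a^2$. The last denominator is positive because $\ell\ge0$ and $\Theta>1$. Clearing it gives
$$(1+a^2)\,\Theta\nu\bar\nu\,(\bar\nu+\nu a)\le a(\bar\nu+\nu a).$$
Hence $\Theta\le1/(2\nu\bar\nu)$, which is the second bound in (7). ∎

### 4.1 Fletcher–Reeves, Conjugate Descent and Dai–Yuan

In our notation, the parameters of [10] are
$$\beta_k^{FR}=\frac{\|v^k\|^2}{\|v^{k-1}\|^2},\qquad\beta_k^{CD}=\frac{\|v^k\|^2}{D_{k-1}},\qquad\beta_k^{\zeta}=\frac{\|v^k\|^2}{(\zeta+\theta_{k-1})D_{k-1}} .$$
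The last one is DY for $\zeta=1$ and mDY for $\zeta>1$.

**Lemma 4.1.** *With steps satisfying (3), each of the following choices gives a damped run:*

1. *$0\le\beta_k\le\delta\beta_k^{FR}$ with $0\le\delta<1$, provided that $D_k\ge c\|v^k\|^2$ for some $c>0$;*
2. *$\beta_k=\eta\beta_k^{CD}$ with $0\le\eta<1/(1+\sigma)$;*
3. *$\beta_k=\eta\beta_k^\zeta$ with $0\le\eta\le1\le\zeta$ and $\eta<\zeta$.*

*Proof.* In case 1, the product telescopes, and (4) holds with $\Gamma=1/c$ and $\gamma=\delta$.

In the other two cases, it suffices to show that $\|v^k\|^2\le\Gamma D_k$ and $\beta_kD_{k-1}\le\gamma D_k$. We have $D_0=\|v^0\|^2$, and sublinearity of $h_{x^k}$ gives
$$D_k\ge\|v^k\|^2-\beta_k\theta_{k-1}D_{k-1}.\tag{12}$$
In case 2, this yields $D_k\ge(1-\eta\sigma)\|v^k\|^2$. We may take $\Gamma=1/(1-\eta\sigma)$ and $\gamma=\eta/(1-\eta\sigma)<1$.

In case 3, it yields
$$D_k\ge\frac{\zeta+(1-\eta)\theta_{k-1}}{\zeta+\theta_{k-1}}\|v^k\|^2\ge\tfrac12\|v^k\|^2,\qquad\frac{\beta_kD_{k-1}}{D_k}\le\frac{\eta}{\zeta+(1-\eta)\theta_{k-1}} .$$
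We may take $\Gamma=2$ and $\gamma=\eta/(\zeta-(1-\eta)\sigma)<1$. ∎

Cases 2 and 3 contain the parameter ranges of [10, Theorems 4.3–4.5]. Case 1 is the setting of [10, Theorem 4.2(i)] with nonnegative parameters and strong Wolfe steps.

## 5 Lower Bounds and Examples

Fix a smooth positive function $\omega$ on $\mathbb R$ with $\omega(\tau)=\tau+2$ for $\tau\ge-1$. For a symmetric positive definite matrix $A$, the *model problem* has one objective, with
$$\overline G(x)=\tfrac12x^\top Ax,\qquad\underline G(x)=\overline G(x)-\sum_j\omega(x_j).$$
Let $U:=\{x:\|x\|_\infty<1,\ \|Ax\|_\infty<1\}$. We always take $x^0$ so small that $\{\overline G\le\overline G(x^0)\}\subset U$.

On $U$, we have $\partial_j^{gH}G(x)=[(Ax)_j-1,(Ax)_j]$. Thus Assumption 2.1 holds with $r_j=\frac12$ and with $\kappa$ the condition number of $A$. In terms of the residual $w:=-Ax$,
$$v(x)=w_+,\qquad h_x(d)=-w^\top d\quad\text{for }d\ge0 .$$
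All directions of a run are therefore nonnegative, and (12) holds with equality.

A step with ratio $\theta_k$ decreases $\overline G$ by exactly $\frac12(1-\theta_k)t_kD_k$, and it decreases $\underline G$ by more. So it satisfies (3) whenever $|\theta_k|\le\sigma$ and $\rho\le(1-\theta_k)/2$. The dynamics are homogeneous, and we omit the small scale factor of $x^0$ below.

### 5.1 The Worst-Case Threshold

Let $\theta^*(n,\kappa)$ be the supremum of $\liminf\theta_k$ over all infinite damped runs. The supremum ranges over all Wolfe parameters and all problems in $n$ variables that satisfy Assumption 2.1 with $L/\mu\le\kappa$.

**Theorem 5.1.** *For every $\kappa>1$ and $n\ge2$,*
$$\theta^*(2,\kappa)=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2,\qquad1\le\big(1-\theta^*(n,\kappa)\big)\min\{\kappa,\sqrt{(n-1)\kappa}\}\le80 .$$
*The lower bounds on $\theta^*$ come from model problems with $\beta_k=0$ and a constant ratio.*

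*Proof.* Put $\Lambda:=\min\{\kappa,\sqrt{(n-1)\kappa}\}$ and $S:=\sqrt{(n-1)\kappa}$. Theorem 4.1 gives $\theta^*\le\bar\theta$, and
$$1-\bar\theta=\max\Big\{\frac2{\kappa+1},\frac{4S}{(S+1)^2}\Big\}\ge\frac1\Lambda .$$
It remains to construct infinite runs. Runs with $\beta_k=0$ are damped. An example in a lower dimension extends to $\mathbb R^n$: add to $A$ a diagonal block equal to one of its eigenvalues times the identity, and start the new coordinates at zero.

*The plane.* Let
$$A=\begin{pmatrix}1&-q\\-q&1\end{pmatrix},\qquad q=\frac{\kappa-1}{\kappa+1},\qquad\lambda=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{13}$$
Then $q=2\lambda/(1+\lambda^2)$. At $w=(1,-\lambda)$ we have $v=(1,0)$. The step length $1+\lambda^2$ leads to the residual $\lambda(-\lambda,1)$ and has ratio $\lambda^2$. This residual is a positive multiple of the previous one with its coordinates exchanged, so the run is infinite.

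This proves the formula for $n=2$. It also shows that $\theta^*\ge0$, which settles the case $\kappa<15$.

*Higher dimensions.* Let $\kappa\ge15$, and put
$$N:=\min\{n-1,\lfloor\kappa/15\rfloor\},\qquad H:=\sqrt{N\kappa/15}\ge N\ge1 .$$
Index the coordinates of $\mathbb R^{N+1}$ by $0,\dots,N$, with unit vectors $\iota_j$. Let $\Pi$ be the cyclic shift $(\Pi x)_j=x_{j-1}$. Define
$$g:=(N,N-1,\dots,0)^\top,\qquad e:=H\mathbf 1+g,\qquad A:=2I-\Pi-\Pi^\top+\frac1HI-\frac{\mathbf 1\mathbf 1^\top}{\mathbf 1^\top e}.$$
The eigenvalue of $A$ on $\mathbf 1$ is $N/(H(2H+N))$. The other eigenvalues lie in $[1/H,4+1/H]$. Hence $A$ is positive definite, with condition number at most
$$\frac{(4H+1)(2H+N)}N\le\frac{15H^2}N=\kappa .$$

At $x^0=-e$, the residual and the steepest descent direction are
$$Ae=(N+1)(\iota_0-\iota_N)+g/H,\qquad v^0=(N+1)\iota_0+g/H .$$
Take $t:=H/(H+1)$. Since $\Pi g=g+\mathbf 1-(N+1)\iota_0$,
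$$e-tv^0=t\big((H+1)\mathbf 1+g-(N+1)\iota_0\big)=t\,\Pi e .$$
The matrix $A$ commutes with $\Pi$. Therefore $x^k=-t^k\Pi^ke$ is an infinite steepest descent sequence with a constant ratio $\vartheta$.

Computing the decrease of $\overline G$ in two ways gives
$$(1-\vartheta)\,t\|v^0\|^2=(1-t^2)\,e^\top Ae .$$
In particular $\vartheta<1$, and $\vartheta>-1$ because $t>0$. So the sequence is a run for suitable $\rho$ and $\sigma$.

We have $\|v^0\|\ge N+1$ and $(1-t^2)/t\le2/H$. Since $\|g\|^2\le N(N+1)^2/3$,
$$e^\top Ae=\tfrac32N(N+1)+\|g\|^2/H\le\tfrac{11}6(N+1)^2 .$$
Thus $1-\vartheta\le11/(3H)$. Finally, $N\ge\min\{n-1,\kappa/30\}$ gives $H\ge\Lambda/\sqrt{450}$, and hence $1-\vartheta\le80/\Lambda$. ∎

**Remark 5.1.** Applying (13) with smaller condition numbers gives an infinite run with any constant ratio in $(0,\theta^*(2,\kappa)]$. In the plane, all damped runs of Algorithm 1 on the class are therefore finite if and only if $\theta>\theta^*(2,\kappa)$. The experiments in [10] use $\sigma=0.1$. With $\theta=\sigma=0.1$, termination in the plane is guaranteed for $\kappa\le3.7$ and can fail for $\kappa\ge3.71$.

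### 5.2 Arbitrary Damped Parameters

The preceding runs have $\beta_k=0$ and special starting points. In the plane, the order of the threshold depends on neither feature.

**Theorem 5.2.** *Let $\Gamma\ge1$, $0\le\gamma<1$ and $B:=2\Gamma/(1-\gamma)$. Suppose that*
$$1-\frac1{4B^2}\le\theta\le\sigma<1,\qquad\kappa\ge\frac{64B^3}{(1-\sigma)^2}.$$
*Then the model problem with the matrix (13) has a nonempty open set of starting points from which every $(\Gamma,\gamma)$-damped run with all ratios in $[\theta,\sigma]$ is infinite.*

*Proof.* Put $\epsilon:=1-\sigma$. At iteration $k$, label the coordinates so that $w_1^k\ge w_2^k$, and define
$$u:=d^k/D_k\ge0,\qquad S_k:=w_1^k+w_2^k,\qquad X_k:=u_1S_k,\qquad Y_k:=(u_1-u_2)S_k .$$
We start from the open set where $w_1^0>0$ and $\epsilon/(4B^2)<1+w_2^0/w_1^0<\epsilon$. There $X_0=Y_0=1+w_2^0/w_1^0$.

We prove by induction that $w_1^k>0\ge w_2^k$, that $S_k>0$, and that
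$$\frac{\epsilon}{4B^2}\le Y_k\le1-\theta,\qquad Y_k\le X_k\le BY_k,\qquad Y_k\ge\frac{1+\gamma}2Y_{k-1}.\tag{14}$$
The last inequality is claimed only for $k\ge1$.

*The new residual.* We have $u^\top w^k=1$ and $u^\top w^{k+1}=-\theta_k$. Hence
$$w^{k+1}=w^k-\frac{1+\theta_k}{u^\top Au}Au,\qquad u^\top Au\ge\frac{1+q}2(u_1-u_2)^2 .$$
Let $\varsigma:=S_{k+1}/S_k$. Since $\mathbf 1^\top Au=(1-q)(u_1+u_2)$,
$$0<1-\varsigma\le\frac{8X_k}{\kappa Y_k^2}\le\frac{32B^3}{\kappa\epsilon}\le\frac\epsilon2 .$$
In the old labels, $u^\top w^{k+1}=-\theta_k$ reads
$$w_2^{k+1}=\frac{\theta_k+\varsigma X_k}{u_1-u_2}>0 .$$
Since $X_k\ge Y_k$, this exceeds $S_{k+1}$, so $w_1^{k+1}<0$. Thus $x^{k+1}$ is not critical, and the labels are exchanged.

*The new direction.* Put $\chi_k:=\beta_{k+1}D_k/D_{k+1}$. Equality in (12) gives $(w_2^{k+1})^2/D_{k+1}=1+\chi_k\theta_k$. So, still in the old labels,
$$\frac{d^{k+1}}{D_{k+1}}=\chi_ku+\Big(0,\ \frac{1+\chi_k\theta_k}{w_2^{k+1}}\Big).$$
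After exchanging the labels, we obtain
$$Y_{k+1}=\varsigma Y_k\frac{1-\chi_k\varsigma X_k}{\theta_k+\varsigma X_k},\qquad X_{k+1}=Y_{k+1}+\chi_k\varsigma X_k.\tag{15}$$
The ratios are positive, so $D_j\le\|v^j\|^2$ for every $j$. Hence (4) gives $\chi_j\cdots\chi_k\le\Gamma\gamma^{k+1-j}$, and in particular $\chi_k\le\Gamma$.

*The bounds on $Y_{k+1}$.* From (15),
$$Y_{k+1}\le\frac{Y_k}{\theta+Y_k}\le1-\theta .$$
Next, $X_k\le1/(4B)$ and $\Gamma\le B/2$, so $\Gamma X_k\le1/8$. Therefore
$$\frac{Y_{k+1}}{Y_k}\ge\frac{1-\epsilon/2-\Gamma X_k}{\sigma+X_k}=1+\frac{\epsilon/2-(1+\Gamma)X_k}{\sigma+X_k}.\tag{16}$$
As $\sigma\ge\frac12$, the right-hand side is at least $1-4\Gamma X_k\ge1-\Gamma/B=(1+\gamma)/2$.

If $Y_k\le\epsilon/(2B^2)$, then $(1+\Gamma)X_k\le B^2Y_k\le\epsilon/2$, and (16) gives $Y_{k+1}\ge Y_k$. Otherwise $Y_{k+1}\ge Y_k/2\ge\epsilon/(4B^2)$. The lower bound in (14) is preserved in both cases.

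*The bounds on $X_{k+1}$.* Unrolling the second equation in (15) gives
$$Y_{k+1}\le X_{k+1}\le\Gamma\sum_{j=0}^{k+1}\gamma^{k+1-j}Y_j\le\Gamma Y_{k+1}\sum_{i\ge0}\Big(\frac{2\gamma}{1+\gamma}\Big)^i\le BY_{k+1}.$$
This completes the induction. ∎

**Remark 5.2.** On a model problem with positive ratios, equality in (12) gives damping constants that do not depend on $\sigma$:

- $(1/(1-\delta),\delta)$ for $\delta\beta_k^{FR}$;
- $(2,\eta/(1-\eta))$ for $\eta\beta_k^{CD}$ with $\eta<\frac12$;
- $(2,\eta/\zeta)$ for $\eta\beta_k^\zeta$, with $\eta$ and $\zeta$ as in Lemma 4.1.

Take $\theta=\sigma=1-8B^{3/2}/\sqrt\kappa$ in Theorem 5.2, with $\kappa$ large and $\rho$ small. Together with Theorem 4.1, this shows that each of these methods has a planar threshold whose distance from $1$ is of exact order $\kappa^{-1/2}$. The constants depend on the method.

### 5.3 Unscaled Fletcher–Reeves and Dai–Yuan

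**Theorem 5.3.** *Consider the model problem with $A=\operatorname{diag}(1,9)$. Let*
$$0<\theta\le\sigma<\min\{1,(2+3\theta)/4\},\qquad0<\rho<\min\{\sigma,(1-\theta)/2\}.$$
*Every damped run of Algorithm 1 is finite. However, from a nonempty open set of starting points, every run of Algorithm 1 with $\beta_k=\beta_k^{FR}$, or with $\beta_k=\beta_k^{DY}$, is infinite.*

The hypothesis on $\sigma$ holds for $\sigma=\theta$ with any $\theta\in(0,1)$. It holds for all $\sigma\in[\theta,1)$ when $\theta\ge\frac23$.

*Proof.* The first statement is the separable case of Theorem 4.1.

On a model problem a step with ratio $\theta$ is always admissible, so $\theta_k\in[\theta,\sigma]$ for all $k$. Put $\Omega_k:=\|v^k\|^2$ for FR and $\Omega_k:=D_k$ for DY.

For DY, equality in (12) gives $D_k=\|v^k\|^2/(1+\theta_{k-1})$. For FR, it gives $D_k/\Omega_k=1-\theta_{k-1}D_{k-1}/\Omega_{k-1}$. In both cases,
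$$0<D_k\le\Omega_k,\qquad\beta_k=\Omega_k/\Omega_{k-1}.$$
Hence $u^k:=d^k/\Omega_k$ satisfies $u^k=u^{k-1}+v^k/\Omega_k\ge u^0$ componentwise.

For $w^0=(\sqrt3,1)$ we have $t_0=(1+\theta_0)/3$, $u_2^0=\frac14$ and $w_2^1=-(2+3\theta_0)$. Therefore
$$-u_2^0w_2^1\ge(2+3\theta)/4>\sigma .$$
The inequality $-u_2^0w_2^1>\sigma$ persists for all nearby $w^0$ and all $\theta_0\ge\theta$.

Since $A$ is diagonal and $d^k\ge0$, the sequence $w_2^k$ is nonincreasing. Also $(u^k)^\top w^{k+1}=-\theta_kD_k/\Omega_k\ge-\sigma$. Thus
$$u_1^kw_1^{k+1}\ge-u_2^kw_2^{k+1}-\sigma\ge-u_2^0w_2^1-\sigma>0 .$$
So $w_1^{k+1}>0$, and no iterate is critical. ∎

### 5.4 Problems Outside the Class

**Example 5.1** (Strongly convex endpoint functions are not enough). Near the origin, let
$$\overline G=\tfrac12x_1^2-x_1x_2+x_2^2-x_2+1,\qquad\underline G=x_1^2-x_1x_2+\tfrac12x_2^2-x_1 .$$
To obtain $\underline G\le\overline G$ everywhere, add to $\overline G$ a suitable smooth convex function that vanishes near the origin. Both endpoint functions are strongly convex. Condition (A1) holds near the origin, but $H_{(1,1)}$ is singular. There,
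$$v(x)=\big((x_2-x_1)_+,(x_1-x_2)_+\big).$$
Fix any $\theta\in(0,1)$. A steepest descent step with ratio $\theta$ has $t_k=1+\theta$ and multiplies $x_1-x_2$ by $-\theta$. It satisfies (3) when $\sigma\ge\theta$ and $\rho\le(1-\theta)/2$. From a small $x^0$ with $x_1^0\ne x_2^0$, the iterates stay near the origin and the run is infinite.

**Example 5.2** (Different curvatures). In the coordinates $y=(x_1+x_2)/\sqrt2$ and $z=(x_1-x_2)/\sqrt2$, let
$$\overline G_1=\tfrac12y^2+\tfrac12z^2-z,\qquad\overline G_2=2y^2+\tfrac12z^2+2z,\qquad\underline G_i=\overline G_i-\omega(x_1)-\omega(x_2).$$
Start near the origin with $y_0<0\le z_0$. The iterates stay near the origin, because $2\overline G_1+\overline G_2=3y^2+\frac32z^2$ decreases.

For $y<0$, consider the segment joining the gradients $(y,z-1)$ and $(4y,z+2)$. Its point of least norm is interior, hence orthogonal to $(y,1)$. It is therefore a negative multiple of $(1,|y|)$. Both of its $x$-coordinates are negative, so it is also the point of least norm in $K(x)$, which is the segment minus $[0,1]^2$.

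Thus, while $y_0,\dots,y_k<0$, the direction $d^k$ is a positive multiple of $(1,\tau)$ for some $\tau\ge|y_k|$, and $z_k\ge0$. A step reaching $y\ge0$ would increase $z$ by at least $y_k^2$. It would then not decrease $\overline G_2$, contrary to (3). Hence every run is infinite, whatever the parameters $\beta_k\ge0$ and the step lengths.

## 6 Conclusion and Future Directions

Under Assumption 2.1, the conclusion $\liminf\|v(x^k)\|=0$ of [10] improves to finite termination for damped runs whose steps overshoot enough (Theorem 4.1). The required ratio is determined exactly in the plane, and its distance from $1$ is determined up to an absolute factor in every dimension (Theorem 5.1). In the plane, the same order is required for any fixed damping constants (Theorem 5.2). Without damping, no ratio guarantees termination (Theorem 5.3).

We have not determined $\theta^*(n,\kappa)$ exactly for $n\ge3$, and our dimension-dependent lower bound uses $\beta_k=0$. The termination theorem gives no bound on the number of iterations. Negative parameters, and widths that couple several coordinates, also remain to be studied.
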